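# A Short Proof of the O(n³L) Bound for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** – We give a short proof of the theorem of Monteiro and Adler that a convex quadratic program with n nonnegative variables, m ≤ n equations and integer data of size L can be solved exactly in O(n³L) arithmetic operations. The proof uses a primal-dual interior point algorithm that stops after O(L) iterations. An iteration inverts one matrix, multiplies the inverse by O(n) vectors and takes an average. Its analysis rests on telescoping sums and on the convexity of the duality gap. It needs no estimate of a Newton step, no rank-one updates and no amortized count.

**Key Words** – Convex quadratic programming, Linear complementarity, Interior point methods, Modulus method, Polynomial complexity.

## 1. Introduction

Monteiro and Adler [16] proved that convex Quadratic Programming (QP) problems can be solved in O(n³L) arithmetic operations, by a primal-dual interior point algorithm that takes O(√n L) iterations. The purpose of this paper is to prove the bound by a simpler argument. We keep their assumptions (integer data and m ≤ n), their measure of size and their unit-cost arithmetic. We also keep the full conclusion: the algorithm returns exact primal and dual solutions, or reports that the problem is infeasible, or that it is unbounded.

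The bound O(n³L) was first reached for Linear Programming (LP) by Gonzaga [7] and Vaidya [17], using the partial updating of Karmarkar [9]. Independently of [16], Kojima, Mizuno and Yoshise [10] obtained it for positive semidefinite Linear Complementarity problems. Goldfarb and Liu [6] obtained it for QP with a primal method. These proofs share one plan:

1. Show that a Newton step computed from an outdated scaling stays near the central path.
2. Maintain the inverse of the Newton matrix by rank-one updates.
3. Bound the total number of updates over the whole run.

The streamlined treatment of box-constrained QP by Wu and Braatz [18] has the same three parts, and the tutorial of Lee and Vempala [11] presents a refinement of the plan for LP. Ma, Végh and Vladu [14] give a very short analysis of a modified Newton step with up-to-date scaling. With Gaussian elimination, that analysis yields O(n^{3.5}L) operations.

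Our proof has none of the three parts. We halve the penalty parameter at every iteration, and pay for this long step with O(n) matrix-vector products. Together they cost the same order as one matrix inversion, so the inverse can be recomputed each time. Lemma 4.1 and Theorem 4.2 are the whole analysis.

Several ideas are borrowed. That of treating a long step as a fixed point problem, with one fixed matrix and a coordinatewise nonlinearity, is taken from the recent paper [19] on LP in matrix multiplication time. Our inner loop is van Bokhoven's modulus method [1], an instance of Peaceman–Rachford splitting [13], with the absolute value bounded away from zero. Averaging a telescoping inequality is a standard way to analyze splitting methods [8]. Splitting was used inside a barrier method in [12], and Chubanov [2] alternates an elementary procedure with rescaling. We use the scaled matrix of [14] and a wide neighborhood of the kind studied in [15]. The artificial problem and the rounding to a vertex are variants of the usual ones [10, 16], and we prove what we need about them. Our contribution is the combination of these ideas in Algorithm 3.1 and its analysis.

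Section 2 restates QP as a complementarity problem. Section 3 gives the algorithm, and section 4 analyzes it. Section 5 supplies a starting point, recovers an exact solution and proves the main result, Theorem 5.3. Section 6 contains some remarks.

## 2. Theoretical Background

Let A be an m×n matrix with m ≤ n, and let Q be a symmetric positive semidefinite n×n matrix. The entries of A, Q, b and c are integers. The problem and its dual are

$$(P)\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

$$(D)\qquad \max\ b^Ty-\tfrac12x^TQx\quad\text{s.t.}\quad z=c+Qx-A^Ty\ge0 .$$

Apart from elementary linear algebra, we use only the following classical facts [3, 4, 5].

**Proposition 2.1:**

(a) *A vector x is optimal for (P) if and only if it is feasible and, for some y, the vector z = c + Qx − Aᵀy satisfies z ≥ 0 and xᵀz = 0. In that case (x, y, z) is optimal for (D).*

(b) *If (P) is feasible and its objective is bounded below on the feasible set, then (P) has an optimal solution.*

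We write e for a vector of ones, ‖·‖ for the Euclidean norm and X for diag(x). Inequalities between vectors are coordinatewise.

Let σ be the largest absolute value of a minor of $\begin{pmatrix}Q&A^T\\A&0\end{pmatrix}$. We are given an integer L such that

$$2^L\ \ge\ (m+n)\cdot\sigma\cdot\max_i|b_i|\cdot\max_j|c_j|,\tag{2.1}$$

where a zero factor is read as 1. The least such L is the size used in [16], rounded up. A constant multiple of the bit length of the data also satisfies (2.1).

Let M be an N×N matrix that is positive semidefinite, meaning that xᵀMx ≥ 0 for all x. It need not be symmetric. Given q ∈ ℝᴺ, define the *slack* and the *gap* of any x ∈ ℝᴺ by

$$z=Mx+q,\qquad g(x)=x^Tz .$$

The function g is convex on all of ℝᴺ. The Linear Complementarity problem LCP(M, q) asks for x ≥ 0 with z ≥ 0 and g(x) = 0.

To put (P) in this form, let p = n + 2m and

$$G=\begin{pmatrix}Q&-A^T&A^T\\A&0&0\\-A&0&0\end{pmatrix},\qquad h=\begin{pmatrix}c\\-b\\b\end{pmatrix}.$$

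For ξ = (x, y′, y″) we have ξᵀGξ = xᵀQx, so G is positive semidefinite. With y = y′ − y″, the conditions of LCP(G, h) are those of Proposition 2.1(a). Thus LCP(G, h) is solvable exactly when (P) has an optimal solution, and any solution of it solves (P) and (D).

Each minor of G is zero or, up to sign, a minor of the matrix defining σ. Expanding along the column h and setting Δ = 2^{L+1}, we obtain

$$p\le\Delta,\quad\text{and every minor of }[\,G\ \ h\,]\text{ has absolute value at most }\Delta.\tag{2.2}$$

## 3. The Algorithm

In this section and the next, M is any positive semidefinite N×N matrix and q is any N-vector. For μ > 0, the iterates lie in the set

$$W(\mu)=\{\,x>0:\ \ x_iz_i\ge\mu\ \text{ for all } i,\quad g(x)\le27N\mu\,\}.$$

Every point of W(μ) has a positive slack.

Given x ∈ W(μ), we scale the problem by putting

$$\tilde M=XMX/\mu,\qquad \tilde q=Xq/\mu.\tag{3.1}$$

The matrix $\tilde M$ is positive semidefinite, so $I+\tilde M$ is nonsingular. Hence we may prescribe the *sum* of a vector u and its scaled slack $v=\tilde Mu+\tilde q$, and solve for u. The algorithm does this repeatedly. Each sum is the absolute value of the preceding *difference* u − v, raised to 6 wherever it is smaller.

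**Algorithm 3.1:**

**Step 0)** Take μ > 0, x ∈ W(μ) and a tolerance ε > 0 as input. Put K = 500N.

**Step 1)** If g(x) ≤ ε, return x.

**Step 2)** Form $\tilde M$ and $\tilde q$ by (3.1), and compute $H=(I+\tilde M)^{-1}$.

**Step 3)** Put d⁰ = 0. For k = 1, …, K compute

$$s^k_i=\max(|d^{k-1}_i|,\,6)\quad(i=1,\dots,N),$$

$$u^k=H(s^k-\tilde q),\qquad v^k=s^k-u^k,\qquad d^k=u^k-v^k .$$

**Step 4)** Let ū be the average of u¹, …, uᴷ. Replace x by X(3ū + e)/4 and μ by μ/2, and repeat from Step 1.

By construction, $v^k=\tilde Mu^k+\tilde q$. The vectors uᵏ and vᵏ may have negative entries.

## 4. Convergence Results

Fix one iteration. Let $\tilde g(u)=u^T(\tilde Mu+\tilde q)$ be the scaled gap, which is convex. Let $\bar v=\tilde M\bar u+\tilde q$, which is the average of v¹, …, vᴷ.

**Lemma 4.1:** *With δ = ‖dᴷ‖/(2K), we have*

$$\bar u+\bar v\ge6e,\qquad \bar u\ge-\delta e,\qquad \bar v\ge-\delta e,\qquad \tilde g(\bar u)\le9N-K\delta^2.$$

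**Proof:** The first inequality holds because uᵏ + vᵏ = sᵏ ≥ 6e. The definition of sᵏ also gives

$$2u^k=s^k+d^k\ \ge\ d^k-d^{k-1},$$

$$2v^k=s^k-d^k\ \ge\ d^{k-1}-d^k,$$

$$4\tilde g(u^k)=\|s^k\|^2-\|d^k\|^2\ \le\ 36N+\|d^{k-1}\|^2-\|d^k\|^2 .$$

Average each line over k. The right sides telescope, and d⁰ = 0. The first two lines give $\bar u\ge d^K/(2K)\ge-\delta e$ and $\bar v\ge-d^K/(2K)\ge-\delta e$. By convexity, the third gives $\tilde g(\bar u)\le9N-\|d^K\|^2/(4K)=9N-K\delta^2$. ∎

The same number δ bounds the violation of nonnegativity and lowers the gap. Since a nonnegative pair cannot have a negative gap, δ must be small.

**Theorem 4.2:** *If x ∈ W(μ), then the point X(3ū + e)/4 computed in Step 4 belongs to W(μ/2).*

**Proof:** The scaled slack of e is $\tilde z=Xz/\mu$. The hypothesis gives $\tilde z\ge e$ and $\tilde g(e)\le27N$.

By Lemma 4.1, the point $(\bar u+\delta e)/(1+\delta)$ and its scaled slack $(\bar v+\delta\tilde z)/(1+\delta)$ are nonnegative. Its scaled gap is therefore nonnegative, and convexity yields

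$$0\ \le\ \tilde g(\bar u)+\delta\,\tilde g(e)\ \le\ 9N-K\delta^2+27N\delta .$$

If δ > 1/6, division by δ² gives K < 324N + 162N, which is false. Hence δ ≤ 1/6.

Now let $u=(3\bar u+e)/4$, whose scaled slack is $v=(3\bar v+\tilde z)/4$. Lemma 4.1 gives uᵢ ≥ 1/8, vᵢ ≥ 1/8 and uᵢ + vᵢ ≥ 5. From (uᵢ − 1/8)(vᵢ − 1/8) ≥ 0 and from convexity, respectively, we get

$$u_iv_i\ \ge\ \frac58-\frac1{64}\ >\ \frac12,\qquad u^Tv\ \le\ \frac34\cdot9N+\frac14\cdot27N=\frac{27N}{2}.$$

The new iterate Xu is positive and has slack μX⁻¹v, so its coordinatewise products are μuᵢvᵢ. It therefore lies in W(μ/2). ∎

**Corollary 4.3:** *Started at a point of W(μ⁰) with 0 < ε ≤ 27Nμ⁰, Algorithm 3.1 returns x > 0 with z > 0 and g(x) ≤ ε after at most ⌈log₂(27Nμ⁰/ε)⌉ iterations. Each iteration takes O(N³) arithmetic operations.*

**Proof:** After j iterations the iterate lies in W(2⁻ʲμ⁰), so its gap is at most 27N·2⁻ʲμ⁰. Step 2 takes O(N³) operations by Gaussian elimination. Steps 3 and 4 take O(KN²). ∎

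## 5. Initialization of the Algorithm

We return to LCP(G, h). To obtain a starting point, we add the bounds ξ ≤ 2Δe with multipliers t. That is, we let N = 2p and

$$M=\begin{pmatrix}G&I\\-I&0\end{pmatrix},\quad q=\begin{pmatrix}h\\2\Delta e\end{pmatrix},\quad x=\begin{pmatrix}\xi\\t\end{pmatrix},\quad z=\begin{pmatrix}\zeta\\2\Delta e-\xi\end{pmatrix},\tag{5.1}$$

where ζ = Gξ + h + t. The matrix M is positive semidefinite because G is.

Take ξ = Δe and t = 3Δ³e. By (2.2), the entries of Gξ + h are at most pΔ² + Δ ≤ 2Δ³ in absolute value. Hence every product xᵢzᵢ lies between Δ⁴ and 5Δ⁴, and

$$x^0=(\Delta e,\ 3\Delta^3e)\in W(\Delta^4).\tag{5.2}$$

We measure how far a triple is from solving LCP(G, h) by

$$\psi(\xi,\zeta,t)=\sum_{i=1}^p\big(t_i+\min(\xi_i,\zeta_i)\big).$$

**Lemma 5.1:** *Suppose that ξ, ζ, t ≥ 0, that ζ = Gξ + h + t, and that ψ(ξ, ζ, t) < 1/Δ. Then a solution ξ\* ≤ Δe of LCP(G, h) can be computed in O(p³) arithmetic operations.*

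**Proof:** Put w = (ξ, ζ, t) and E = [−G, I, −I], so that Ew = h. Let f be the 0–1 vector that selects every tᵢ and one smallest member of each pair (ξᵢ, ζᵢ). Then fᵀw < 1/Δ. Keeping f fixed, we move w to a basic solution of Ew = h, w ≥ 0 without increasing fᵀw.

Start with the basis B formed by the columns of ζ, and maintain the tableau B⁻¹E. While some nonbasic wⱼ is positive, do the following.

- Read from the tableau the vector r with Er = 0, rⱼ = −1 and all other nonbasic entries zero. If fᵀr > 0, replace r by −r. Now fᵀr ≤ 0. Moreover r has a negative entry, since either rⱼ = −1 or fᵀr < 0.
- Move w along r as far as w ≥ 0 permits. Some wₖ with rₖ < 0 is then zero. If k ≠ j, pivot j into the basis in place of k. The pivot element is ±rₖ ≠ 0.

Each round takes O(p²) operations and reduces the number of positive nonbasic variables. So there are at most 2p rounds.

Every minor of [E h] is, up to sign, 0, 1 or a minor of [G h]. By Cramer's rule and (2.2), each coordinate of the final w is zero or lies in [1/Δ, Δ]. Since fᵀw < 1/Δ, all the selected coordinates vanish. Thus t = 0, ξᵀζ = 0 and ξ ≤ Δe. ∎

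**Lemma 5.2:** *Suppose that LCP(G, h) has a solution. If x and z in (5.1) are nonnegative and g(x) ≤ 1/(4Δ⁴), then ψ(ξ, ζ, t) < 1/Δ.*

**Proof:** Applying Lemma 5.1 to any solution, with t = 0, we obtain a solution ξ\* ≤ Δe. Let ζ\* = Gξ\* + h. Then G(ξ − ξ\*) = ζ − t − ζ\*, and so

$$0\ \le\ (\xi-\xi^*)^T(\zeta-t-\zeta^*)\ \le\ \xi^T\zeta+t^T(\Delta e-\xi)\ =\ g(x)-\Delta\,e^Tt .$$

Hence eᵀt ≤ 1/(4Δ⁵). Also min(ξᵢ, ζᵢ) ≤ √g(x) ≤ 1/(2Δ²) for every i. Since p ≤ Δ, we conclude that ψ ≤ 1/(4Δ⁵) + 1/(2Δ) < 1/Δ. ∎

**Theorem 5.3:** *Let (P) have integer data, with Q symmetric positive semidefinite and m ≤ n, and let a given integer L satisfy (2.1). In O(L) iterations of Algorithm 3.1, and O(n³L) arithmetic operations in all, one can compute optimal solutions of (P) and (D), or determine that (P) is infeasible, or determine that (P) is unbounded.*

**Proof:** Run Algorithm 3.1 on (5.1) from the point (5.2), with μ⁰ = Δ⁴ and ε = 1/(4Δ⁴). We have N ≤ 6n and 27Nμ⁰/ε ≤ 216Δ⁹. By Corollary 4.3, the run takes at most 9L + 17 iterations of O(n³) operations each.

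If the output satisfies ψ < 1/Δ, Lemma 5.1 turns it into a solution of LCP(G, h), and hence into optimal solutions of (P) and (D).

Otherwise, Lemma 5.2 shows that (P) has no optimal solution, so it is infeasible or unbounded by Proposition 2.1(b). To decide which, repeat the computation with c replaced by 0. The same L satisfies (2.1). The objective is now nonnegative, so the second run finds an optimal solution if and only if (P) is feasible. ∎

## 6. Remarks

(1) Our iteration is not a single Newton step, and Theorem 5.3 gives no new bound on the number of Newton steps. The method of [16] makes O(√n L) approximate Newton steps and O(nL) rank-one updates. Ours makes O(L) inversions and O(nL) matrix-vector products. The constants were chosen for ease of checking, and we make no claim of practical speed.

(2) The algorithm uses only the four rational operations and comparisons. It takes no square roots and does not rely on fast matrix multiplication. As in [16], operations are counted at unit cost, and the bit lengths of intermediate numbers are not analyzed.

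(3) When rank A = m and a starting point is known, section 4 applies directly to (P) and (D). On the affine set Ax = b, z = c + Qx − Aᵀy, the gap xᵀz = cᵀx + xᵀQx − bᵀy is convex. Prescribing the scaled sum in Step 3 means solving a system with the nonsingular matrix $\begin{pmatrix}Q+\mu X^{-2}&-A^T\\A&0\end{pmatrix}$. The proofs use nothing else about this affine set. The starting condition of [16], namely x, z > 0 and ‖Xz − μe‖ ≤ 0.1μ, implies ours with N = n and parameter 0.9μ.

(4) Lemmas 5.1 and 5.2 use only that G is positive semidefinite, that G and h are integral, and that (2.2) holds. The argument therefore also proves the O(n³L) bound of [10] for positive semidefinite Linear Complementarity problems with integer data.
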